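\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Weak Cyclic Dominance Breaks the WKB Ansatz in Three-Strategy Anti-Coordination Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The WKB theory of fixation in two-strategy games rests on writing the metastable distribution of a population of size $N$ as $e^{-NS}$, with a smooth action $S$. Here, we ask how far this ansatz extends to three strategies under the Moran process with a convex (e.g.\ linear or exponential) payoff-to-fitness map. In reversible anti-coordination games the action remains smooth and explicit. We prove that adding to \emph{any} such game a sufficiently small, nonzero rock-paper-scissors component makes the action non-differentiable at an interior point close to an absorbing state. This holds at every fixed positive selection intensity. For exponential fitness it gives a sharp alternative: near the reversible anti-coordination games, the action is differentiable throughout the interior if and only if the game is a potential game.
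\end{abstract}

\maketitle

\section{Introduction}
In evolutionary game theory, selection can hold several strategies in stable coexistence~\cite{HS}. In a finite population such a state is only metastable, and a large fluctuation eventually leads to the fixation of one strategy~\cite{Nowak}. For $2\times2$ games, Mobilia and Assaf described this process at finite selection intensity with the WKB (Wentzel-Kramers-Brillouin) method~\cite{MA,AMlong}. They wrote the quasi-stationary distribution (QSD) as
\begin{equation}\label{ansatz}
\pi(x)\simeq{\cal A}\,e^{-NS(x)-S_1(x)},
\end{equation}
with an action $S$ that is smooth at all interior frequencies $x$, and matched it to the solution near the absorbing states. They closed by proposing $3\times3$ games as a further application.

With two degrees of freedom, optimal paths are usually found numerically~\cite{AMreview,PT,SLM}, while the rigorous results of~\cite{FS} locate the peak of the QSD without describing its shape. It is known from diffusion processes that a loss of detailed balance can be harmful. The action stays smooth near the attractor~\cite{DD}, but Graham and T\'el argued that it is typically non-differentiable elsewhere~\cite{GT}, and Jauslin gave a perturbative criterion of Melnikov type~\cite{Jauslin}. The associated caustics and switching lines have been analyzed in detail~\cite{MS,DMS}, including near a repelling focus~\cite{SDM}. These works concern non-degenerate noise and generic or specially chosen drifts. They do not say which payoff matrices are affected, and we know of no earlier proof of non-smoothness for an evolutionary game.

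In this Letter, we show that the ansatz~(\ref{ansatz}) does not tolerate weak cyclic dominance. The action of~\cite{MA} extends to the reversible $3\times3$ anti-coordination games. In nearby games it remains smooth away from the boundary. However, for \emph{every} reversible anti-coordination game, every sufficiently small nonzero cyclic term produces a kink near an absorbing state. No genericity assumption is needed. For a given game the kink lies where all three species number of order $N$, so it is not a boundary layer that shrinks as $N\to\infty$. The result concerns the exact QSD of the master equation.

\section{The models}
A population of size $N$ contains $n_i$ individuals of type $i=1,2,3$, with indices read modulo 3. The frequencies $x=n/N$ lie in the simplex $\Delta$, whose interior is $\Delta^\circ$ and whose vertices $e_i$ are absorbing. For any payoff matrix $A$, the payoffs $\Pi_i=(Ax)_i$ can be written uniquely as
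\begin{equation}\label{payoff}
\Pi_i(x)=b_i-a_ix_i+c_i(x_{i-1}-x_{i+1}),
\end{equation}
where $c_i=(A_{i,i-1}-A_{i,i+1})/2$. We identify $A$ with $(a,b,c)$ and put $\kappa=\sum_i|c_i|$. The game has \emph{cyclic dominance} if $\kappa>0$ and the $c_i$ are all $\ge0$ or all $\le0$.

The fitnesses are $f_i=F(\Pi_i)$, with mean $\bar f=\sum_ix_if_i$. The map $F$ is fixed. We assume that it is smooth, positive and convex, with $F'>0$, on an open interval containing the payoffs. This covers the choice $F=1-w+w\Pi$ of~\cite{MA}, as well as $F=e^{w\Pi}$, at any selection intensity $w>0$ for which fitnesses are positive. In the Moran process, the transition $n\to n+e_i-e_j$ ($i\neq j$) has rate
\[
T_{ij}(x)=x_ix_jf_i/\bar f .
\]
In time units of $N$, the rate equation is $\dot x=u(x)$, with $u_i=x_i(f_i/\bar f-1)$.

A game with $c=0$ obeys detailed balance between interior states, since each fitness depends only on the frequency of its own type (cf.~\cite{MW}). We call it a \emph{reversible anti-coordination game} (ACG) if, at each rest point on the boundary of $\Delta$, every absent type earns strictly more than the residents. Each edge then contains one mixed rest point, a simple zero of the payoff difference. The maxima of $\sum_i(b_ix_i-a_ix_i^2/2)$ on $\Delta$ cannot lie on the boundary. This quadratic is therefore strictly concave on $\Delta$, and there is a unique interior rest point, which is a hyperbolic sink. The seven rest points and the invasion inequalities persist under small changes of $A$, and no other rest points appear.

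From now on we fix a reversible ACG $\hat A=(\hat a,\hat b,0)$ and consider games $(a,b,c)$ close to it. A superscript $0$ refers to the reversible part $(a,b,0)$. The interior rest points of $(a,b,c)$ and $(a,b,0)$ are $x^*$ and $x^0$, and $|x^*-x^0|=O(\kappa)$. The letter $C$ denotes positive constants that may change from line to line.

The QSD $\pi$ describes the population while all three types are present. It is the normalized positive left eigenvector of the generator restricted to $n_1,n_2,n_3\ge1$. Its eigenvalue is $-1/\tau$, where $\tau$ is the mean time to the first extinction. We put $S_N(x)=-N^{-1}\ln\pi(x)$, interpolated linearly between lattice points. An \emph{action} is any locally uniform limit on $\Delta^\circ$ of a subsequence of $S_N$. If~(\ref{ansatz}) holds even to logarithmic accuracy, its $S$ is an action, up to an additive constant.

\section{WKB theory of three-strategy anti-coordination games}
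The Hamiltonian of the process is
\begin{equation}\label{H}
H(x,p)=\sum_{i\ne j}T_{ij}(x)\,(e^{p_i-p_j}-1),
\end{equation}
where momenta are defined modulo $(1,1,1)$. It is strictly convex in $p$ for $x\in\Delta^\circ$. Write $g_i=\ln f_i$ and $|q|_x^2=\sum_{i<j}x_ix_j(q_i-q_j)^2$. Since $T_{ij}f_j/f_i=T_{ji}$, for bounded $q$ one has
\begin{equation}\label{shift}
H(x,-g+q)=\sum_{i\ne j}T_{ji}(e^{q_i-q_j}-1)=-u\cdot q+O(|q|_x^2).
\end{equation}
Moreover $u\cdot q=\bar f^{-1}\sum_{i<j}x_ix_j(f_i-f_j)(q_i-q_j)$, so that $u\cdot g\asymp|g|_x^2$ and $|u\cdot q|\le C|g|_x|q|_x$. For $c=0$, the zero-energy momentum $-g$ is the gradient of
\begin{equation}\label{S0}
S^0(x)=-\sum_i\int_{x_i^0}^{x_i}\ln F(b_i-a_iy)\,dy,
\end{equation}
which is the direct extension of the action found in~\cite{MA}.

Recall that $S$ is a \emph{viscosity solution} of $H=0$ if, for every $C^1$ function $\psi$, one has $H(x,\nabla\psi)\le0$ at local maxima of $S-\psi$ and $H(x,\nabla\psi)\ge0$ at local minima. Its use for weak-noise limits is standard~\cite{EI}.

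\begin{proposition}\label{p1}
For all games near $\hat A$, every subsequence of $S_N$ has a further subsequence converging to an action. Every action $S$ is a locally Lipschitz viscosity solution of $H=0$ in $\Delta^\circ$, with $S(x^*)=0$ and
\begin{equation}\label{sandwich}
|S(x)-S^0(x)|\le C_0\,\kappa\,\min\{1,\,|x-x^0|+\kappa\}.
\end{equation}
The constant $C_0$ depends only on $\hat A$ and $F$. In particular, $S_N\to S^0$ when $c=0$.
\end{proposition}

\begin{proof}
\emph{An approximate potential.} The covector $g+\nabla S^0$ is $O(\kappa)$ together with its derivatives. Adding to $S^0$ a smooth function that is $O(\kappa)$ in $C^2$, we obtain $\tilde S$ with the following properties: $\tilde S(x^*)=0$, the covector $\rho=g+\nabla\tilde S$ vanishes at $x^*$, and its component along each edge vanishes at the mixed rest point of that edge. Then
\[
|\rho|_x\le C\kappa|g|_x\quad\text{on }\Delta .
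\]
Indeed, $|g|_x^2$ is bounded below, and $|\rho|_x^2/\kappa^2$ above, by multiples of the same function. This function is $|x-x^*|^2$ near $x^*$, it is $x_k+(x_i-y_i)^2$ near the mixed rest point $y$ of the edge $x_k=0$, it is $1-x_i$ near $e_i$, and it is $1$ elsewhere.

It follows that $u\cdot\nabla\tilde S=-[1+O(\kappa)]\,u\cdot g$, so $\tilde S$ is a strict Lyapunov function of the rate equation. An interior orbit cannot converge to a boundary rest point, where the absent types grow. Hence all interior orbits tend to $x^*$, and $\tilde S>0$ on $\Delta\setminus\{x^*\}$. Let $\beta>0$ be small, with $\beta\ge C\kappa$ for a sufficiently large $C$, and put $G=(1-\beta)\tilde S$. Taking $q=\beta g+(1-\beta)\rho$ in~(\ref{shift}) gives
\begin{equation}\label{sub}
H(x,\nabla G)\le-\beta|g|_x^2/C .
\end{equation}

\emph{An upper bound on the QSD.} In this step the game, $\beta$ and a small $\delta>0$ are fixed, and constants may depend on them. First, $1/\tau=o(1/N)$. To see this, note that the time-one map of the rate equation sends a small sublevel set of $\tilde S$ into its own interior. By the law of large numbers~\cite{Kurtz}, the process started anywhere in that set is in it again at time $N$ with probability $1-o(1)$. It therefore survives to time $kN$ with probability at least $[1-o(1)]^k$, for all $k$.

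Choose a smooth $\chi$ with $\chi(0)=0$, $0\le\chi'\le1$ and $\chi(s)\ge s-\delta$, such that $\chi'=0$ near the values of $G$ at the seven rest points. Define
\[
\Psi(n)=e^{N\chi(G)}\times e^{M_2G}\prod_i(n_i+M_1)^{-1}.
\]
Let a jump $n\to n+e_i-e_j$ multiply these two factors by $1+P_{ij}$ and $1+Q_{ij}$, respectively. The generator ${\cal L}$ then satisfies ${\cal L}\Psi/\Psi=\sum T_{ij}(P_{ij}+P_{ij}Q_{ij}+Q_{ij})$.

We have $|P_{ij}|\le C(\chi'+1/N)$ and $T_{ij}|Q_{ij}|\le C/N$. Also $|\chi''|\le C\sqrt{\chi'}$, because $\chi'\ge0$ is smooth. Convexity, $H(x,0)=0$ and~(\ref{sub}) give $H(x,\chi'\nabla G)\le-\chi'/C$. A Taylor expansion therefore yields
\[
\sum T_{ij}(P_{ij}+P_{ij}Q_{ij})\le-\frac{\chi'}{C}+\frac{C\sqrt{\chi'}}{N}+\frac{C}{N^2}\le\frac{C'}{N^2}.
\]
For the remaining term,
\[
N\sum T_{ij}Q_{ij}=M_2\,u\cdot\nabla G-\sum_i\frac{n_i}{n_i+M_1}\left[\frac{f_i}{\bar f}-1+O\!\left(\frac1{n_i+M_1}\right)\right]+o(1),
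\]
where the constant in $O(\cdot)$ is independent of $M_1\ge2$ and $M_2$. Near a boundary rest point, $f_i/\bar f-1$ is bounded below by a positive constant for the types absent there, and is close to $0$ for the residents. Since $n_i\ge1$, we can fix $M_1$ large and then find neighborhoods of these points on which the sum over $i$ exceeds a positive constant. Outside these neighborhoods and outside $\{G\le\delta\}$, the sum is bounded and $u\cdot\nabla G\le-1/C$, so a large $M_2$ makes the right-hand side uniformly negative. Altogether, on all interior states,
\[
{\cal L}\Psi\le-\Psi/(CN)+Ce^{N\delta}.
\]
Killing the process at the boundary only lowers ${\cal L}\Psi$. Averaging over $\pi$ and using $1/\tau=o(1/N)$, we get $\sum\pi\Psi\le CNe^{N\delta}$, that is,
\begin{equation}\label{tail}
\pi(x)\le CN^4e^{-N[G(x)-2\delta]}.
\end{equation}

\emph{The limit.} Let $x^{ij}=x-(e_i-e_j)/N$. The QSD equation reads
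\begin{equation}\label{qsme}
\sum_{i\ne j}T_{ij}(x^{ij})\frac{\pi(x^{ij})}{\pi(x)}=\sum_{i\ne j}T_{ij}(x)-\frac1\tau .
\end{equation}
It bounds the ratios $\pi(x^{ij})/\pi(x)$ on compact subsets of $\Delta^\circ$, so the $S_N$ are locally uniformly Lipschitz. As $\max\pi\ge N^{-2}$ and $\delta$ is arbitrary, (\ref{tail}) shows that the maximizers of $\pi$ tend to $x^*$. Hence subsequential limits exist, and they satisfy $S(x^*)=0$ and $S\ge G$.

A local minimum of $S-\psi$ may be assumed strict. It is then a limit of lattice local minima of $S_N-\psi$, at which $\pi(x^{ij})/\pi(x)\le e^{\partial_i\psi-\partial_j\psi}+o(1)$. Thus~(\ref{qsme}) gives $H(x,\nabla\psi)\ge0$. Maxima are treated in the same way.

In particular $H(x,\nabla S)=0$ almost everywhere. Convexity at $p=-g$ and~(\ref{shift}) then give $u\cdot\nabla S\ge-u\cdot g\ge(1+\beta)\,u\cdot\nabla\tilde S$. So $S-(1+\beta)\tilde S$ is nondecreasing along interior orbits, all of which end at $x^*$. We conclude that $|S-\tilde S|\le\beta\tilde S$. Take $\beta=C\kappa$, or $\beta\to0$ if $\kappa=0$. Since $\tilde S\le C|x-x^*|$ and $|\tilde S-S^0|\le C\kappa(|x-x^0|+\kappa)$, we obtain~(\ref{sandwich}).
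\end{proof}

Away from the boundary, the smooth action survives small perturbations of any kind.

\begin{proposition}\label{p2}
Let ${\cal K}\subset\Delta^\circ$ be compact. For all games close enough to $\hat A$, the sequence $S_N$ converges on a neighborhood of ${\cal K}$ to a smooth function.
\end{proposition}

\begin{proof}
For the game $\hat A$, let $V(x)$ be the signed time that the rate equation takes to reach a fixed small level curve of $S^0$ around the sink. Together with the sink, the sets $\{V\le M\}$ are compact discs that exhaust $\Delta^\circ$. Choose $M>0$ with ${\cal K}\subset\{V<M\}$.

For $\hat A$, the graph of $\nabla S^0$ lies in the unstable manifold of the hyperbolic point $(x^0,0)$ of Hamilton's equations. Compact pieces of this manifold depend smoothly on the game. They are Lagrangian and have zero energy. Nearby games therefore have a smooth solution $S'$ of $H=0$ on $\{V\le M+1\}$. It is $C^2$-close to $S^0$, and its only critical point is the minimum $S'(x^*)=0$.

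Let $S$ be an action and let $\sigma$ be the maximum of $|S-S'|$ on this disc, which is small by~(\ref{sandwich}). Put $\psi_\pm=(1\pm\delta)S'\pm\sigma(V-M)_+^2$. The field $H_p(x,\nabla S')$ satisfies $H_p\cdot\nabla S'\ge|\nabla S'|^2/C$ by convexity. It also satisfies $H_p\cdot\nabla V\ge1/2$ where $V\ge M$, because it is close to $-u$. Expanding $H$ to second order gives $\pm H(x,\nabla\psi_\pm)>0$ for $x\ne x^*$ and small $\delta>0$. Since $\psi_-\le S\le\psi_+$ at $x^*$ and on the rim, the viscosity inequalities extend this to the whole disc. Letting $\delta\to0$ gives $S=S'$ on $\{V\le M\}$.
\end{proof}

\section{The action near an absorbing state}
We now follow the correction $D=S-S^0$ toward a vertex. Consider a sequence of games with cyclic dominance that tends to $\hat A$, and an action $S$ for each. Limits along this sequence are written $\kappa\to0$. Exchanging two labels reverses the sign of $c$. After relabeling and passing to a subsequence, we may therefore assume that $c_i\ge0$, that $c/\kappa\to\hat c$, that $b_2\ge b_3$, and that one of two cases holds:
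\[
\text{(I)}\ \ \hat b_2>\hat b_3,\qquad\qquad\text{(II)}\ \ \hat b_1=\hat b_2=\hat b_3 .
\]
This uses only the fact that three numbers in cyclic order are either equal or decrease somewhere.

We work near $e_1$, with coordinates $(x_2,x_3)$ and the convention $q_1=0$. For $j=2,3$, put $R_j=F(b_j)/F(b_1-a_1)$ and $r_j=R_j-1$. These invasion rates satisfy $r_2\ge r_3>0$.

Define $h$ by $f_i=f_i^0e^{\kappa h_i}$. It is bounded in $C^1$ and converges to
\[
\hat h_i=\hat c_i\,\lambda_i(x_i)\,(x_{i-1}-x_{i+1}),\qquad\lambda_i(y)=(F'/F)(\hat b_i-\hat a_iy)>0 .
\]
Let $v=-u^0$ be the velocity of the optimal paths of the reversible part. Multiplying $H(x,\nabla S^0+q)$ by $\bar f/\bar f^0$ shows that $D$ is a viscosity solution of ${\cal H}=0$, where
\begin{equation}\label{HD}
{\cal H}(x,q)=\sum_{i\ne j}e^{\kappa h_i}T^0_{ji}\,(e^{q_i-q_j}-1)+\sum_i(e^{\kappa h_i}-1)v_i .
\end{equation}
For bounded $q$,
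\begin{equation}\label{HDlin}
{\cal H}(x,q)=v\cdot q+\kappa\,h\cdot v+O(|q|_x^2+\kappa^2).
\end{equation}

The vertex $e_1$ is a hyperbolic sink of the flow $\Phi_t$ of $v$. Near it, set
\[
X_j(x)=\lim_{s\to\infty}e^{r_js}(\Phi_sx)_j=x_j\exp\int_0^\infty\left[R_j-\frac{f_j^0}{\bar f^0}(\Phi_sx)\right]ds .
\]
The integrand and its gradient decay exponentially. Hence $X_j/x_j$ is $C^1$, equals $1$ at $e_1$, and depends continuously on the game. We define coordinates $(t,\eta)$ by
\begin{equation}\label{coord}
X_2=\eta\,e^{-r_2t},\qquad X_3=e^{-r_3t},
\end{equation}
and extend them by the flow to all $t\in\mathbb R$ and $\eta\ge0$. Then $v=\partial_t$. Each $\eta>0$ labels a path from $x^0$ to $e_1$, while $\eta=0$ labels the path along the edge $x_2=0$ from its mixed rest point to $e_1$.

The first-order change of the action along a path is the Melnikov-type integral
\[
W(\eta)=-\int_{\text{path }\eta}\hat h\cdot dx\qquad(\eta>0),
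\]
where the paths are those of the limiting game $\hat A$.

\begin{lemma}\label{l1}
The slope $m(\eta)=[W(2\eta)-W(\eta)]/\eta$ is positive. In case {\rm(II)}, $m(\eta)\to\infty$ as $\eta\to0$.
\end{lemma}

\begin{proof}
On $\Delta$, the forms $dx_{i-1}\wedge dx_i$ all equal $dx_2\wedge dx_3$. Hence $d(\hat h\cdot dx)=\omega\,dx_2\wedge dx_3$, with $\omega=2\sum_i\hat c_i\lambda_i\ge1/C$. By~(\ref{coord}), $dx_2\wedge dx_3=J\,dt\wedge d\eta$ with $J>0$. All paths with $\eta>0$ share their endpoints, so Stokes' theorem gives
\begin{equation}\label{stokes}
W(2\eta)-W(\eta)=\int_\eta^{2\eta}d\eta'\int_{-\infty}^{\infty}\omega J\,dt>0 .
\end{equation}

In case (II), let $y$ be the mixed rest point of the edge $x_2=0$, and let $f^*$ be the fitness of its residents. Type 2 invades there at rate $\nu=F(\hat b_1)/f^*-1$. Writing $f_i(s)=F(\hat b_i-\hat a_is)$, the relaxation rate along the edge is
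\[
\mu=-y_1y_3\,[f_1'(y_1)+f_3'(y_3)]/f^* .
\]
Convexity gives $-y_if_i'(y_i)\le f_i(0)-f^*=\nu f^*$, and so $\mu\le(y_1+y_3)\nu=\nu$. By Liouville's formula, $\partial_t\ln J={\rm div}\,v$. On the path $\eta=0$, this converges exponentially fast to $\mu-\nu\le0$ as $t\to-\infty$. Thus $J(t,0)$ stays bounded away from zero for $t\le0$, and $\int J(t,0)\,dt=\infty$. By Fatou's lemma, the inner integral in~(\ref{stokes}) diverges as $\eta'\to0$.
\end{proof}

The approximation $D\simeq\kappa W$ remains valid until $x_2$ has dropped to a large multiple of $\kappa$.

\begin{lemma}\label{l2}
Define $t_L$ by $e^{-r_2t_L}=L\kappa$. For each $\eta_0>0$,
\[
\lim_{L\to\infty}\ \limsup_{\kappa\to0}\ \left|D(t_L,\eta_0)/\kappa-W(\eta_0)\right|=0 .
\]
\end{lemma}

\begin{proof}
Fix $\delta>0$ and consider the tube $|\eta/\eta_0-1|\le1/2$, $t\ge t_0$. By~(\ref{sandwich}), we can fix $t_0$ so negative that $|D|\le\delta\kappa$ at $t=t_0$ for small $\kappa$. We also require that the part $t<t_0$ of the path contribute at most $\delta$ to $W(\eta_0)$.

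Put $W_\kappa(t,\eta)=-\int_{t_0}^th\cdot v\,ds$. This function and its derivatives in $t$ and $\eta$ are uniformly bounded on the tube. Choose a constant $K\ge C_0+\sup|W_\kappa|$ and set
\[
\psi_\pm=W_\kappa\pm\left[\delta+4K(\eta/\eta_0-1)^2+B\kappa e^{r_2t}\right].
\]
We cut the tube off where $B\kappa e^{r_2t}=K$. By~(\ref{sandwich}), $\kappa\psi_-\le D\le\kappa\psi_+$ on its entire boundary.

On the truncated tube, $\partial_t\psi_\pm$ and $\partial_\eta\psi_\pm$ are bounded independently of $B$. From~(\ref{coord}) and $r_2\ge r_3$, the momentum $q=\kappa\nabla\psi_\pm$ obeys $|q_j|\le C\kappa/x_j\le C\kappa e^{r_2t}\le C/B$. It also obeys $|q|_x^2\le C\kappa^2e^{r_2t}$. Equation~(\ref{HDlin}) now gives
\[
{\cal H}(x,\kappa\nabla\psi_\pm)=[\pm Br_2+O(1)]\,\kappa^2e^{r_2t},
\]
which has the sign $\pm$ once the constant $B$ is large. Hence $D-\kappa\psi_+$ has no interior maximum and $D-\kappa\psi_-$ has no interior minimum. The boundary inequalities therefore hold throughout the tube.

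For $L\ge B/K$, this yields $|D/\kappa-W_\kappa|\le\delta+B/L$ at $(t_L,\eta_0)$. As $\kappa\to0$, $W_\kappa(t_L,\eta_0)$ converges to a value within $\delta$ of $W(\eta_0)$. Let $L\to\infty$ and then $\delta\to0$.
\end{proof}

\section{Breakdown of the WKB ansatz under cyclic dominance}
By Lemma~\ref{l1}, paths that approach $e_1$ with more individuals of type 2 cost more. They therefore carry a small positive excess momentum $q_2$. We now show that this momentum grows, until $x_2$ turns around and rises again. If $S$ were smooth, $D$ would then exceed the bound~(\ref{sandwich}).

We use two standard facts about a smooth Hamiltonian that is superlinear and has a positive definite Hessian in $p$. Both are local.
\begin{itemize}
\item[(a)] A locally Lipschitz viscosity solution is locally semiconcave. It is therefore $C^1$ on any open set at every point of which it is differentiable (Ref.~\cite{CS}, Secs.~5.3 and~3.3).
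\item[(b)] If $S$ is a $C^1$ solution on an open set, a Hamiltonian trajectory that starts on the graph of $\nabla S$ stays on it as long as $x$ remains in that set~\cite{Fathi}. (A curve with $\dot x=H_p(x,\nabla S)$ minimizes the Lagrangian action, and so solves Hamilton's equations.)
\end{itemize}

\begin{theorem}
Let $F$ be smooth, positive and convex with $F'>0$, let $\hat A$ be a reversible ACG, and let $\delta>0$. There is a neighborhood of $\hat A$ in the space of $3\times3$ payoff matrices with the following property. For each game in it that has cyclic dominance, every action is non-differentiable at some point of $\Delta^\circ$ within distance $\delta$ of a vertex. In particular, no differentiable function $S$ satisfies $\ln\pi(x)=-NS(x)+o(N)$ locally uniformly on $\Delta^\circ$.
\end{theorem}

\begin{proof}
Otherwise there is a sequence as in the previous section whose actions are differentiable at all interior points within distance $\delta$ of $e_1$. By (a), they are $C^1$ there. We fix $\eta_1\in(0,1]$, put $m=m(\eta_1)$, and then fix a large $L$. Subsequences are taken freely.

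\emph{The starting point.} On the arc $t=t_L$, $\eta_1\le\eta\le2\eta_1$, we have
\[
x_2=[1+o(1)]\,\eta L\kappa,\qquad x_3=[1+o(1)]\,(L\kappa)^{r_3/r_2}\ge L\kappa/2 .
\]
The equation ${\cal H}(x,q)=0$ for $q=\nabla D$ implies $\sum T^0_{ji}e^{q_i-q_j}\le C(x_2+x_3)\le Cx_3$, so $q_3$ is bounded on the arc. Since $\partial_\eta x_2=[1+o(1)]L\kappa$ and $\partial_\eta x_3=O(x_3L\kappa)$, we find
\[
\partial_\eta D=L\kappa\,\{[1+o(1)]q_2+o(1)\}.
\]
Apply Lemma~\ref{l2} at both ends of the arc. For large $L$, the mean value theorem provides a point of the arc at which, as $\kappa\to0$,
\begin{equation}\label{start}
\lim q_2\in\left[\frac m{2L},\frac{2m}L\right],\qquad\lim\frac{x_2}\kappa\ge\eta_1L,\qquad\gamma\equiv\lim\frac{x_2}{x_3}\le2\eta_1 .
\end{equation}
In case (I), $r_3/r_2$ stays away from $1$, and hence $\gamma=0$.

\emph{The trajectory.} We follow the trajectory of ${\cal H}$ from this point, with time $s\ge0$. By (b), $q=\nabla D$ along it. From here on, $R_j$ and $r_j$ denote their limiting values, and we put
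\[
k_j(q)=e^q-1+R_j(e^{-q}-1).
\]
For bounded $q$ and $x\to e_1$, Hamilton's equations for~(\ref{HD}) take the form
\begin{equation}\label{ode}
\frac{d\ln x_j}{ds}=k_j'(q_j)+o(1),\qquad\frac{dq_j}{ds}=-k_j(q_j)+o(1),\qquad j=2,3 .
\end{equation}
Thus $q_j(s)$ and $x_j(s)/x_j(0)$ converge to the solution of the decoupled system, on any bounded time interval on which that solution is finite. On such an interval the trajectory stays in $\Delta^\circ$, at distance $o(1)$ from $e_1$. Dividing ${\cal H}=0$ by $x_3$ shows that the limiting initial data satisfy
\begin{equation}\label{energy}
k_3(q_3)=-\gamma\,k_2(q_2).
\end{equation}

For $q_j<\ln R_j$, the decoupled system is solved by the variable $\zeta_j=(e^{q_j}-1)/(R_j-e^{q_j})\in(-1/R_j,\infty)$:
\begin{equation}\label{solution}
\zeta_j(s)=\zeta_j(0)e^{r_js},\qquad k_j=-\frac{r_j^2\,\zeta_j}{(1+\zeta_j)(1+R_j\zeta_j)},\qquad x_jk_j={\rm const}.
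\end{equation}
By~(\ref{start}), $\zeta_2(0)\ge m/(2r_2L)$. For large $L$ we also have $[1+\zeta_2(0)][1+R_2\zeta_2(0)]\le2$. Hence $q_2$ remains in $(0,\ln R_2)$ for all $s$, and
\begin{equation}\label{rebound}
\lim x_2(s)/\kappa\ \ge\ \eta_1L\,\frac{\zeta_2(0)}2\,R_2\,\zeta_2(s)\ \ge\ \frac{\eta_1m}4\,\zeta_2(s).
\end{equation}

\emph{The gain in action.} Let $\ell(y)=ye^y-e^y+1$, which is positive for $y\ne0$ and increasing for $y>0$. Since ${\cal H}=0$, we have $dD/ds=q\cdot{\cal H}_q-{\cal H}$. With~(\ref{HD}), this gives
\begin{equation}\label{gain}
\frac{dD}{ds}=\sum_{i\ne j}e^{\kappa h_i}T^0_{ji}\,\ell(q_i-q_j)-\sum_i(e^{\kappa h_i}-1)v_i\ \ge\ \frac{x_2\,\ell(q_2)+x_3\,\ell(q_3)}2-o(\kappa).
\end{equation}
On the other hand, by~(\ref{sandwich}), $D$ can never increase by more than $2C_0\kappa$.

The right-hand side of~(\ref{energy}) is nonnegative, so initially either $q_3\ge\ln R_3$ or $q_3\le0$. In the first alternative, the limiting $q_3$ stays in $[\ln R_3,q_3(0)]$ and $x_3$ increases. By~(\ref{gain}), $D$ then gains at least $[\ell(\ln R_3)L/4-o(1)]\kappa$ in unit time. This is impossible for large $L$.

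Hence $\zeta_3(0)\le0$. If $\gamma=0$, then $\zeta_3\equiv0$. If $\gamma>0$, we are in case (II) and $r_2=r_3$. In both situations, (\ref{energy}) and~(\ref{solution}) give $|\zeta_3(s)|\le\gamma\zeta_2(s)$. The limiting solution can thus be followed until $\zeta_2=Z$, for any $Z\ge2$ with $\gamma R_3Z<1$.

The passage from $\zeta_2=Z/2$ to $\zeta_2=Z$ takes a time $(\ln2)/r_2$, during which $q_2\ge\ln[(1+R_2)/2]$. Integrating~(\ref{gain}) from $s=0$ and using~(\ref{rebound}), we obtain
\begin{equation}\label{final}
\eta_1\,m(\eta_1)\,Z\le C_1,
\end{equation}
where $C_1$ depends only on $C_0$ and $R_2$.

In case (I), $\gamma=0$ and $Z$ is arbitrary, so~(\ref{final}) contradicts $m(\eta_1)>0$. In case (II), $\gamma\le2\eta_1$, and we may take $Z=1/(4R_3\eta_1)$ for any small $\eta_1$. Then $m(\eta_1)\le4R_3C_1$, which contradicts Lemma~\ref{l1} as $\eta_1\to0$.
\end{proof}

As an illustration, take the fitness $1-w+w\Pi$ of~\cite{MA}, with any $0<w<1$, and
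\[
A=\begin{pmatrix}0&1-\epsilon&1+\epsilon\\1+\epsilon&0&1-\epsilon\\1-\epsilon&1+\epsilon&0\end{pmatrix}.
\]
Here $a_i=b_i=1$ and $c_i=\epsilon$. At $\epsilon=0$ the action is the analytic function~(\ref{S0}). For all sufficiently small $\epsilon\ne0$ it has a kink, although the rate equation keeps the same rest points up to small shifts, and the center still attracts every interior orbit.

For exponential fitness, the sign condition on $c$ can be removed. Recall that $A$ is a \emph{potential game} if $A_{12}+A_{23}+A_{31}=A_{21}+A_{32}+A_{13}$, that is, if $c_1+c_2+c_3=0$.

\begin{corollary}
Let $F=e^{w\Pi}$ with $w>0$. Every reversible ACG has a neighborhood in which a game has an action differentiable on all of $\Delta^\circ$ if and only if it is a potential game.
\end{corollary}

\begin{proof}
Adding a constant $d_j$ to column $j$ of $A$ leaves the rates $T_{ij}$ unchanged, and changes $c_i$ by $(d_{i-1}-d_{i+1})/2$. With $d=O(\kappa)$ we can therefore make the three $c_i$ equal while preserving their sum. If the sum is zero, Proposition~\ref{p1} gives the smooth action~(\ref{S0}). Otherwise the game has cyclic dominance and the Theorem applies.
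\end{proof}

\section{Conclusion}
We have studied how far the smooth WKB form of the metastable distribution extends from two strategies to three. It holds, to logarithmic accuracy, for reversible anti-coordination games, and on any fixed compact part of the interior for games sufficiently close to them. On the whole interior it is destroyed by arbitrarily weak cyclic dominance. The reason is that at one of the three absorbing states the cycle must favor the faster, or an equally fast, invader. The kink forms near that state, in the region where the two-strategy theory matches its WKB and boundary solutions. A theory of the complete QSD of $3\times3$ games must therefore allow for non-smooth actions.

Our results are local in the space of games. They do not cover strong cyclic dominance or, for linear fitness, coefficients $c_i$ of mixed sign. Nor do they rule out computing mean extinction times from individual optimal paths, which need not pass through the kink.

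\end{document}
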